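# Minimax Rates for Non-Parametric Sequential Assignment With Unbounded Job Values

Claude

*Autonomous unpublished manuscript*

## Abstract

Jobs with random values arrive according to a Poisson process, and at most $n$ of them may be accepted on arrival. The intensity and the value distribution must be learned from $M$ past realisations. Dervovic, Hassanzadeh, Assefa and Reddy showed that, on each fixed instance, their NPSA algorithm approaches the optimal reward as $M\to\infty$. We give finite-sample guarantees that assume only a finite mean. A one-pass algorithm loses at most a fraction $(24+2\kappa)/M$ of the optimal reward, where $\kappa$ is the expected largest training value divided by the optimal reward. Over all instances, the smallest achievable loss is
$$\Theta\Big(\frac1{M\sqrt n}+\frac1n\Big).$$
Given a bound on $\kappa$, the second term becomes $\kappa/(Mn)$, up to a polylogarithmic factor. Finally, every algorithm with the consistency property of NPSA has a worst-case ratio that tends to zero as $M\to\infty$.

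## 1 Introduction

A fraud team that can inspect $n$ transactions a day must decide, as each one appears, whether it deserves an inspection. The team typically has $M$ days of records to learn from. It needs to know how much value it loses because $M$ is finite. The answer should hold for heavy-tailed amounts, since a few transactions may carry much of the value.

Albright [1974] solved this problem for a known arrival process. Dervovic et al. [2021] posed the learning version and proposed the NPSA algorithm. Their main result (Theorem 4 there) says that the ratio of the learned reward to the optimal reward tends to 1 in probability. It gives no rate. Its proof uses a bounded density and a continuous positive intensity, and its constants grow exponentially with the expected number of jobs.

In this paper we replace that limit by finite-sample bounds with universal constants, valid for every intensity and every value distribution with finite mean. We obtain:

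- *i.* an explicit rate on every instance (Theorem 2);
- *ii.* the minimax rate over all instances up to constants, and over tail-restricted classes up to a polylogarithmic factor in one term (Theorem 4);
- *iii.* a proof that consistency on each instance rules out any worst-case guarantee (Theorem 5).

The upper bounds are attained by new algorithms. By *iii.*, NPSA cannot attain the minimax rate over all instances.

**Related Work.** Sequential assignment goes back to Derman et al. [1972]. Work on the *sample complexity of optimal stopping* [Guo et al., 2021; Jin et al., 2024] shares our benchmark, the optimal online policy. Jin et al. obtain additive error $\tilde O(M^{-1/2})$ for one selection among bounded, independent, non-identical values. *Prophet inequalities from samples* allow unbounded values and compete with hindsight. There, one sample gives ratio $1-O(n^{-1/2})$ [Azar et al., 2014], and Faw et al. [2026] treat many resources. Against the online optimum, our loss falls below $n^{-1/2}$ by a factor of order $\min\{M,\sqrt n\}$.

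*Fast rates* are known under more structure. Ankirchner and Thiel [2026] obtain error $O(1/M)$ for a single stop in a Poisson parking problem with smooth bounded intensity. Feng et al. [2026] assume bounded rewards with densities bounded above and below. Kim et al. [2026] treat parametric families.

Several of our tools are borrowed. Lemma 3 starts from a leave-one-out argument in the style of Bousquet and Elisseeff [2002]. Lemma 2 adapts the influence bound of O'Donnell and Servedio [2007]. The lower bounds use Le Cam's two-point method with two familiar devices: a class of about $\sqrt n$ marginal jobs (see Arlotto and Gurvich [2019]), and a value too rare to be sampled (see Correa et al. [2019]).

## 2 Problem Setup

Jobs arrive on $[0,T]$ as a Poisson process with intensity $\lambda(t)\ge0$, where $\Lambda:=\int_0^T\lambda\in(0,\infty)$. Their values are i.i.d., nonnegative and independent of the arrival times, with cdf $F$ and finite positive mean. We call $(\lambda,F)$ an *instance*. Each of $n$ workers can accept one job, and decisions are immediate and final. Let $r_k^\star$ be the optimal expected reward with $k$ workers when the instance is known, and put $r^\star=r_n^\star$.

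A *learner* receives $M$ independent realisations and outputs a policy, possibly randomised. Let $R^{(M)}$ be that policy's expected reward on a fresh realisation. The learner's *loss* is $1-\mathbb E R^{(M)}/r^\star$. Since $R^{(M)}\le r^\star$, Markov's inequality gives
$$\mathbb P\big[R^{(M)}/r^\star\ge1-\epsilon\big]\ge1-\text{loss}/\epsilon .$$

Let $X_{\max}$ be the largest value in the $M$ realisations, or zero if there is none. The *tail ratio* of the instance is
$$\kappa_M:=\mathbb E X_{\max}/r^\star .$$

Throughout, $c$ and $C$ are positive universal constants that may change between occurrences. We write $\Gamma_k$ for a sum of $k$ independent unit exponentials.

## 3 Optimal Sequential Assignment

In the analysis we measure time by the *time to go*, $u=\Lambda^{-1}\int_t^T\lambda\in[0,1]$.

**Definition 1.** The *mean shortage function* is $\phi(y)=\mathbb E(X-y)_+$, where $X\sim F$. We also put $G(x)=\Lambda(1-F(x))$.

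**Theorem 1** (Albright [1974]). *Let $y_0=\infty$, and let $y_1\ge\dots\ge y_n$ solve*
$$y_k'(u)=\int_{y_k(u)}^{y_{k-1}(u)}G(x)\,dx,\qquad y_k(0)=0 .$$
*With $k$ free workers it is optimal to accept exactly the values above $y_k(u)$, and $r_k^\star=\sum_{j\le k}y_j(1)$.*

We use the standard verification identity behind this theorem. Consider a policy with expected reward $R$. Let $K(u)$ be its number of free workers, and let $A(u,x)$ indicate that it would accept the value $x$. For absolutely continuous $v_k$ with $v_0\equiv0$ and $v_k(0)=0$, Dynkin's formula gives
$$v_n(1)-R=\mathbb E\int_0^1\Big\{v_K'-\Lambda\int(x-v_K+v_{K-1})A\,dF(x)\Big\}du,\tag{1}$$
where the integrand is zero when $K=0$. Take $v_k=\sum_{j\le k}y_j$, so that $v_k'=\Lambda\phi(y_k)$. Then $r^\star-R$ is the expected sum of $|x-y_K|$ over the decisions that disagree with the optimal curves. This remains valid when $F$ has atoms or depends on $u$.

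The ODE system is cooperative, so increasing $G$ increases every $y_k$. We call this the *comparison principle*. If all jobs have value $v$ and arrive at rate $\omega$, then $y_k(u)=v\,\mathbb P[\mathrm{Poi}(\omega u)\ge k]$.

**Lemma 1.** *Every $z\ge0$ satisfies $r_k^\star\le kz+\Lambda\phi(z)$, and some $z>0$ satisfies $\max\{kz,\Lambda\phi(z)\}\le r_k^\star$. There is $H>0$ with $\max\{H,M\Lambda\phi(H)\}\le\mathbb EX_{\max}$. Moreover, $\kappa_M\le2M$.*

Full proofs of this and all later statements are in the Supplementary Material.

### 3.1 The Sweep Algorithm

Our basic algorithm estimates neither $\lambda$ nor $F$.

> **Algorithm 1 (Sweep).** Pool $m\ge2$ realisations, and set $p=1/m$ and $y_1=\dots=y_n=0$. Read the pooled jobs from latest to earliest. At a job of value $x$, put $s=(x-y_1)_+$ and update simultaneously
> $$y_1\leftarrow y_1+ps,\qquad y_k\leftarrow y_k+p\,(\min\{x,y_{k-1}\}-y_k)_+\quad(k\ge2).$$
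> The critical curve $\hat y_k(t)$ is the value of $y_k$ once all jobs later than $t$ have been read.

Sweep takes $O(n)$ operations per training job. We write $\hat V_k$ for the final value of $y_1+\dots+y_k$.

We also need a *surrogate* form of Sweep. It takes integers $L\ge0$ and $b\ge1$, and an independent Poisson process of *markers* with intensity $\gamma\lambda(t)$. A time is *late* if fewer than $L$ markers follow it, and *early* otherwise. There are two changes:

- *i.* Every early job, in training and at test time, has its value replaced by a surrogate value according to a fixed rule. Late jobs keep their values.
- *ii.* Every late training job is given a batch $x_1',\dots,x_b'$ of fresh draws from $F$, and uses $s=b^{-1}\sum_i(x_i'-y_1)_+$.

Algorithm 1 is the case $L=0$ with values unchanged.

### 3.2 Estimation Error of Sweep

We first show that adjacent curves are close, whatever the data.

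**Lemma 2.** *For all $t$ and $1\le k<n$, we have $\hat y_k(t)-\hat y_{k+1}(t)\le3k^{-3/2}\hat V_k$.*

*Proof Sketch.* The gaps are proportional to the law of a birth chain whose birth probabilities increase with its position. Such a chain cannot concentrate on one point. ∎

Given the markers, let $\Delta$ be the optimal expected surrogate reward minus the expected surrogate reward of Sweep. Let $\phi_u$ be the mean shortage function of the surrogate values at time to go $u$.

**Lemma 3.** *For every $S\ge0$,*
$$\mathbb E\Delta\le p\Big\{(L+1)S+L\,\mathbb E\hat V_1+3\sum_{k<n}k^{-3/2}\,\mathbb E\hat V_k+\mathbb E\sum_{\text{training jobs}}(s-S)_+\Big\}.\tag{2}$$
*For every $z\ge0$,*
$$\mathbb E\hat V_k\le kz+2\Lambda\,\mathbb E\int_0^1\phi_u(z)\,du.\tag{3}$$

*Proof Sketch.* The error is bounded by the total effect of inserting one training job. Inserting a random term into an i.i.d. sequence only makes the sequence longer. This bounds the total effect by $p$ times the upward jumps of the active threshold, which Lemma 2 controls. ∎

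### 3.3 Protecting Valuable Jobs

Sweep may use up its workers early and then miss a value larger than any it has seen. To prevent this, we give the best jobs a bonus.

Write each value as $Q(\omega)$, where $Q$ is nonincreasing and the *rank* $\omega$ is uniform on $(0,\Lambda)$. Ties in value are broken by independent uniform marks, so ranks can be compared without knowing $F$. Fix $g<\Lambda$ and call a job *top* if $\omega<g$. Put
$$z=Q(g),\qquad \mu=z+\Lambda\phi(z)/g,$$
so that $\mu$ is the mean value of a top job. Given $u_0\in[0,1]$, let $J_\beta$ be the optimal reward when every top job with $u>u_0$ is revalued at $z+\beta$.

The next lemma says that nearly all these jobs can be accepted at little cost.

**Lemma 4.** *If $g\le n/8$ and $\beta\ge0$, then*
$$J_\beta\ge J_0+\beta g(1-u_0)-C\big(\beta+z+u_0\Lambda\phi(z)\big)e^{-c\sqrt{nu_0}} .$$

*Proof Sketch.* Modify the optimal policy to accept all early top jobs. With $k$ free workers, let it accept no other early job of rank above $(k+k^{3/4})/u$. ∎

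> **Algorithm 2 (Protected Sweep).** Take the $\lceil n/16\rceil$-th best job of the first realisation as a pivot. If there is none, accept every job while workers last. Otherwise let $z$ be the pivot's value, and call a job top if it beats the pivot. Run Sweep with early top jobs revalued at $z+\beta$, in one of two modes.
>
> *One phase.* Use $L=0$ and the other $M-1$ realisations. Set $\beta=z$, or $\beta=1$ if $z=0$.
>
> *Two phases.* Set $L=\lceil C_0\log^2(nM)\rceil$ and $b=\lfloor n/(256L)\rfloor$, where $C_0$ is a large universal constant. The markers are the top jobs of the second realisation. From the rest, form three groups of $m=\lfloor(M-2)/3\rfloor$ realisations. Set $\beta=z+(nm)^{-1}\sum(x-z)_+$, summing over the first group. Sweep the second group, taking disjoint batches from the third. If the third group runs out, output any curves.

### 3.4 Performance Bounds

**Theorem 2.** *For every instance and every $M\ge2$, Algorithm 1 with $m=M$ satisfies*
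$$r^\star-\mathbb ER^{(M)}\le\frac1M\Big(2\,\mathbb EX_{\max}+9\sum_{k<n}k^{-3/2}r_k^\star\Big).$$
*In particular, its loss is at most $(24+2\kappa_M)/M$. If all values lie in $[0,h]$, then $r^\star-\mathbb ER^{(M)}\le20h\sqrt n/M$.*

For every $h\ge0$ we have $\mathbb EX_{\max}\le h+M\Lambda\phi(h)$, so $\kappa_M/M\to0$ on each instance. Sweep therefore satisfies the conclusion of Dervovic et al.'s theorem without their regularity assumptions. If $\mathbb EX^q<\infty$ for some $q>1$, then $\mathbb EX_{\max}\le(M\Lambda\,\mathbb EX^q)^{1/q}$ and the loss is $O(M^{-(1-1/q)})$.

**Theorem 3.** *Let $M\ge3$.*

*i. On every instance, the one-phase mode of Algorithm 2 has loss at most $C\big(\frac1{M\sqrt n}+\frac1n\big)$.*

*ii. Let $\kappa\ge4$, $n\ge512L$ and $M\ge\kappa L$. On every instance with $\kappa_M\le\kappa$, the two-phase mode has loss at most $C\big(\frac1{M\sqrt n}+\frac{\kappa\log^5(nM)}{Mn}\big)$.*

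*Proof Sketch.* By Lemma 4, a policy that is nearly optimal with the bonus is nearly optimal without it, and also misses few top jobs. ∎

We can now state the main result. Let $\mathcal L(n,M,\kappa)$ be the infimum over learners of the worst-case loss on instances with $\kappa_M\le\kappa$.

**Theorem 4.** *For all $n\ge1$, $M\ge3$ and $4\le\kappa\le2M$,*
$$c\Big(\frac1{M\sqrt n}+\frac\kappa{Mn}\Big)\le\mathcal L(n,M,\kappa)\le C\Big(\frac1{M\sqrt n}+\frac\kappa{Mn}\min\Big\{n,\frac M\kappa,\log^5(nM)\Big\}\Big).$$
*In particular, taking $\kappa=2M$, the minimax loss over all instances is $\Theta\big(\frac1{M\sqrt n}+\frac1n\big)$.*

*Proof Sketch.* The upper bound combines Theorems 2 and 3. The lower bound follows from Lemmas 5 and 6 below. ∎

Thus, for $\epsilon\ge C/n$, order $1+1/(\epsilon\sqrt n)$ realisations suffice for loss $\epsilon$ on every instance, and order $1/(\epsilon\sqrt n)$ are needed. For $\epsilon\le c/n$, no number suffices. For fixed $n$, the theorem also gives the exact order $\kappa/M$ for every $\kappa$.

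## 4 Hard Instances

The two terms of Theorem 4 have different causes. The first comes from uncertainty about the arrival rate, and the second from values that are never observed. Both bounds allow policies that keep learning at test time.

**Lemma 5.** *If $n$ exceeds a universal constant, every learner has loss at least $c/(M\sqrt n)$ on some instance with $\kappa_M\le2$.*

**Lemma 6.** *For $n\ge1$ and $4\le\kappa\le2M$, every learner has loss at least $c\kappa/(Mn)$ on some instance with $\kappa_M\le\kappa$.*

Our last result shows that no single learner has the guarantees of both Theorem 2 and Theorem 3*i*.

**Theorem 5.** *Fix $n$. Suppose a learner satisfies $R^{(M)}/r^\star\to1$ in probability whenever $\lambda$ is constant and $F$ is uniform on an interval. Then*
$$\lim_{M\to\infty}\ \inf_{(\lambda,F)}\ \mathbb ER^{(M)}/r^\star=0,$$
*even if the infimum is restricted to constant intensities and bounded densities.*

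By the theorem of Dervovic et al., this applies to NPSA.

## 5 Conclusion

We have determined how the worst-case loss of non-parametric sequential assignment depends on the numbers of workers and realisations. Without tail information, data help until $M$ is of order $\sqrt n$. Beyond that point, the tail ratio governs further progress.

Some questions remain. For intermediate $\kappa$, our bounds differ by up to $\log^5(nM)$ in the tail term, and the choice of algorithm uses $\kappa$. Our confidence statements come only from Markov's inequality. We have not optimised the constants of Algorithm 2 or tested it on data.

# Supplementary Material

## A Technical Proofs

We use two elementary facts repeatedly.

*Monotonicity.* A Sweep update never lowers a coordinate, is nondecreasing in the vector $y$, and preserves $y_1\ge y_2\ge\cdots$. Hence inserting a training job can only raise the curves at earlier times, and leaves later times unchanged.

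*No crossing.* Suppose two policies see the same jobs. Suppose also that, whenever they have equally many free workers, the first accepts only jobs that the second accepts. If the first starts with at least as many workers, it always has at least as many.

### A.1 Proof of Lemma 1

The first claim follows from $x\le z+(x-z)_+$. For the second, take $z=y_k(1)$. Then $kz\le\sum_{j\le k}y_j(1)=r_k^\star$. Since $y_k$ is nondecreasing, also $r_k^\star=\int_0^1\Lambda\phi(y_k(u))\,du\ge\Lambda\phi(z)$.

To obtain $H$, apply this with $k=1$ and intensity $M\lambda$. The optimal reward for that instance is at most $\mathbb EX_{\max}$. Finally, the $z$ for $k=1$ in the original instance gives $\mathbb EX_{\max}\le z+M\Lambda\phi(z)\le2Mr^\star$. ∎

### A.2 Proof of Lemma 2

Fix the data and $t$, and run the recursion for all $k\ge1$. Choose $D>\hat y_1(t)$, and put $d_0=D-y_1$ and $d_k=y_k-y_{k+1}$.

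Consider step $i$, with value $x$. For $k\ge1$, let $a_{i,k}$ be the fraction of the interval $[y_{k+1},y_k]$ lying below $x$. If the interval is a point, let $a_{i,k}=\mathbf 1\{y_k<x\}$. Then $a_{i,k}$ is nondecreasing in $k$. The update moves mass $ps$ from $d_0$ to $d_1$, and mass $pa_{i,k}d_k$ from $d_k$ to $d_{k+1}$.

Therefore $\hat y_k(t)=D\,\mathbb P[Z\ge k]$, where $Z$ is the final position of a birth chain started at 0. At step $i$ and position $k\ge1$, the birth probability is $pa_{i,k}\le\frac12$.

Fix $1\le j<k$ and put $l=k-j$. Condition on the step at which the chain first reaches $j$. Let $P$ be the probability of exactly $l$ further births. Let $q(\tau)$ be the probability of at least $l$ further births when all subsequent birth probabilities are multiplied by $\tau\le1$.

*Lower bound on $q'(1)$.* Drive the original and slowed chains by the same uniform variables. Require in addition that the slowed chain win an independent $\tau$-coin at each birth. Since $a_{i,k}$ is monotone in $k$, every birth of the slowed chain is also a birth of the original. Thus $q(\tau)\le q(1)-(1-\tau^l)P$, which gives $q'(1)\ge lP$.

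*Upper bound on $q'(1)$.* Let $B_i$ indicate a birth at step $i$, and let $\pi_i$ be its conditional probability. Put $U=\sum_i(B_i-\pi_i)/(1-\pi_i)$, summed up to the $l$-th further birth or the last step. Differentiating the likelihood gives $q'(1)=\operatorname{Cov}(\mathbf 1\{Z\ge k\},U)$. Also
$$\operatorname{Var}U=\mathbb E\sum_i\frac{\pi_i}{1-\pi_i}\le2\,\mathbb E\sum_iB_i\le2l .$$
Hence $q'(1)\le\frac12\sqrt{2l}$.

Together these give $P\le(2l)^{-1/2}$, so
$$\hat y_k(t)-\hat y_{k+1}(t)\le\hat y_j(t)/\sqrt{2(k-j)} .$$
For $k\ge2$, take $j=\lfloor k/2\rfloor\ge k/3$ and use $j\hat y_j(t)\le\hat V_k$. For $k=1$ the claim is immediate. ∎

### A.3 Proof of Lemma 3

Job values $x$ below are surrogate values. Given a job and the current vector $y$, define
$$\xi_0=0,\qquad\xi_k=s+(\min\{x,y_1\}-y_k)_+\quad(k\ge1).$$
A training job increases $y_1+\dots+y_k$ by $p\xi_k$. Averaging over the job's value and batch gives $\mathbb E\xi_k=\phi_u(y_k)$ for $k\ge1$.

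**Step 1: $\hat V_n$ is optimistic.** Let $v_k(u)$ be the expectation of $\hat y_1+\dots+\hat y_k$ at time to go $u$, given the markers. By Jensen's inequality,
$$v_k'=\Lambda\,\mathbb E\phi_u(\hat y_k)\ge\Lambda\phi_u(v_k-v_{k-1}).$$
By (1), $v_n(1)$ is at least the optimal surrogate reward.

**Step 2: an identity.** Follow $\sum_{k\le K}\hat y_k(t)$ forward in time along the test run. It falls from $\hat V_n$ to 0. It loses $p\xi_K$ at each training job and $\hat y_K$ at each accepted test job. Hence
$$\hat V_n-\text{reward}=p\sum_{\text{training}}\xi_K-\sum_{\text{test}}(x-\hat y_K)_+ ,$$
with $\hat y_0=\infty$. Give the test jobs unused batches too. A test job's value and batch are independent of the state on its arrival. Combined with Step 1, this gives
$$\mathbb E\Delta\le p\,\mathbb E\sum_{\text{training}}\xi_K-\mathbb E\sum_{\text{test}}\xi_K.\tag{4}$$

**Step 3: changing one label.** Merge the training jobs, test jobs and markers into one sequence, and condition on its length $N$. Number its terms $1,\dots,N$ from latest to earliest. The three intensities are proportional, so the terms are i.i.d. Their types have probabilities $m\pi$, $\pi$ and $\gamma\pi$, where $\pi=1/(m+1+\gamma)$. The run depends only on this sequence.

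Put $Y_k=y_k$ for $k\ge1$ and $Y_0=y_1+S$. Then $Y_k$ is nonincreasing in $k$, and for $k\le k'$,
$$\xi_{k'}-\xi_k\le Y_k-Y_{k'}+(s-S)_+ .\tag{5}$$

At term $j$, let $y$ be the vector computed from terms $1,\dots,j-1$, and let $K$ be the number of free workers on arrival. Write $\alpha_j^{\rm tr}$, $\alpha_j^{\rm te}$ and $\alpha_j^{\rm mk}$ for the mean of $Y_K$ given that term $j$ is a training job, a test job or a marker.

Relabel term $j$ from test to training. This leaves $y$ unchanged and raises the curves at earlier times. By no crossing, it can only increase $K$. By (5), the right side of (4) is therefore at most
$$\pi\,\mathbb E\sum_{j\le N}(\alpha_j^{\rm te}-\alpha_j^{\rm tr})+p\,\mathbb E\sum_{\text{training}}(s-S)_+ .\tag{6}$$

**Step 4: insertion lengthens the sequence.** Let $f(N,i)$ be the mean of $Y_K$ when $i$ of the $N$ terms remain. Adding a new earliest term leaves all later curves unchanged and can only use up a worker. By no crossing, $f(N,i)\ge f(N-1,i)$.

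A test job has no effect on earlier decisions, and deleting it leaves $N-1$ i.i.d. terms. Thus $\alpha_j^{\rm te}=f(N-1,j-1)$.

Let $e_j$ be the mean increase of $Y_K$ caused by the decision at term $j$, given that it is a test job. Conditioning on the type of term $j$,
$$\alpha_j^{\rm te}\le f(N,j-1)=\pi\big(m\alpha_j^{\rm tr}+\alpha_j^{\rm te}+e_j+\gamma\alpha_j^{\rm mk}\big).$$
Rearranging,
$$\alpha_j^{\rm te}-\alpha_j^{\rm tr}\le p\big(e_j+\gamma(\alpha_j^{\rm mk}-\alpha_j^{\rm te})\big).\tag{7}$$

Now $\pi\,\mathbb E\sum_je_j$ is the expected total increase of $Y_K$ at acceptances. Each worker is used at most once. By Lemma 2, this total is at most $S+3\sum_{k<n}k^{-3/2}\mathbb E\hat V_k$.

An early marker, like a test job, has no effect on earlier decisions. So $\alpha_j^{\rm mk}-\alpha_j^{\rm te}\le\mathbb E[Y_0\mathbf 1\{j\text{ is late}\}\mid N]$. There are at most $L$ late markers, and hence
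$$\pi\gamma\,\mathbb E\sum_j(\alpha_j^{\rm mk}-\alpha_j^{\rm te})\le L(S+\mathbb E\hat V_1).$$
Substituting these bounds and (7) into (6) proves (2).

**Step 5: proof of (3).** We have $\sum_{j\le k}y_j\le kz+\sum_j(y_j-z)_+$. By convexity, one update increases $(y_1-z)_+$ by at most $p$ times the average of $(x'-z)_+$ over the values $x'$ used in $s$. For $j\ge2$, it increases $(y_j-z)_+$ by at most $p$ times the length of $[y_j,y_{j-1}]\cap[z,x]$. These lengths sum to at most $(x-z)_+$. Summing over training jobs and taking expectations gives (3). ∎

### A.4 Proof of Lemma 4

Put $\rho_k=k+k^{3/4}$. For a policy, let $\sigma_k$ be the time to go at which its number of free workers drops below $k$, or zero if it never does.

**Claim.** *Suppose that with $k$ free workers a policy accepts only ranks $\omega\le\max\{g,\rho_k/u\}$. Then $\mathbb P[\sigma_k>2k/n]\le Ce^{-ck}$ for $1\le k\le n$.*

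*Proof.* Extend the jobs $(u,\omega)$ to a unit-rate Poisson process on $(0,1]\times(0,\infty)$. First consider the rule that accepts exactly the ranks $\omega\le\rho_k/u$. Its times are $\sigma_k^\circ=\exp(-\sum_{j=k}^nE_j/\rho_j)$, with $E_j$ independent unit exponentials. We have
$$\sum_{j=k}^n\rho_j^{-1}\ge\log(n/k)-5k^{-1/4},\qquad\sum_{j\ge k}\rho_j^{-2}\le2/k .$$
Markov's inequality with exponent $a=k/4$ gives
$$\mathbb P\Big[\sigma_k^\circ>\frac{2k}n\Big]\le\Big(\frac n{2k}\Big)^a\prod_{j=k}^n\Big(1+\frac a{\rho_j}\Big)^{-1}\le e^{-a(\log2-5k^{-1/4})+a^2/k}\le Ce^{-ck}.$$

So, except with probability $Ce^{-ck}$, we have $\sigma_j^\circ\le2j/n$ for all $j\ge k$. On this event, whenever the rule has $j\ge k$ workers, $u\le4j/n$ and so $\rho_j/u\ge n/4>g$. The rule therefore coincides with the one accepting all $\omega\le\max\{g,\rho_j/u\}$ until both drop below $k$ workers. No crossing completes the proof. ∎

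Let $y_k$ be the optimal curves for $J_0$, and define a policy as follows.

- For $u>u_0$, accept every top job. Accept any other job if and only if $Q(\omega)>y_k(u)$ and $\omega\le\rho_k/u$.
- For $u\le u_0$, follow the optimal curves.

The Claim applies to this policy stopped at $u_0$. We bound its shortfall from $J_0$ using (1).

*Cost of rejections.* For $\omega>g$, the comparison principle gives $y_k(u)\ge Q(\omega)\,\mathbb P[\Gamma_k\le\omega u]$. Since $Q(\omega)\le z$, wrong rejections in state $k$ incur cost at rate at most
$$z\int_{\rho_k/u}^\infty\mathbb P[\Gamma_k>\omega u]\,d\omega=z\epsilon_k\,\frac{\rho_k}u,\qquad\epsilon_k:=\frac{\mathbb E(\Gamma_k-\rho_k)_+}{\rho_k}\le Ce^{-c\sqrt k}.$$
Whenever the cost rate is positive, the policy accepts all ranks up to $\rho_k/u$. So the cost rate is at most $z\epsilon_k$ times the acceptance rate.

*Cost of acceptances.* Accepting a top job in state $k$ costs $h_k(u):=(y_k(u)-z)_+$. For $u>u_0$ no value exceeds $z$, so $h_k$ is constant there. For $u<u_0$ we have $h_1'\le\Lambda\phi(z)$, and $h_k'\le gh_{k-1}$ for $k\ge2$ because $G(z)\le g$. Since also $h_k\le h_1$,
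$$h_k(u_0)\le u_0\Lambda\phi(z)\min\{1,(gu_0)^{k-1}/k!\}.$$

The total shortfall is thus at most $\sum_k(z\epsilon_k+h_k(u_0))\,\mathbb P[\sigma_k>u_0]$. Let $k_1=\lfloor nu_0/2\rfloor$.

- For $k\le k_1$, the Claim gives $\mathbb P[\sigma_k>u_0]\le\mathbb P[\sigma_{k_1}>u_0]\le Ce^{-ck_1}$.
- For $k>k_1$, we have $gu_0<k/4$, so $(gu_0)^{k-1}/k!\le4(e/4)^k$.

Summing, the shortfall is at most $C(z+u_0\Lambda\phi(z))e^{-c\sqrt{nu_0}}$.

The policy misses a top job with $u>u_0$ only when it has no workers left. By the Claim, the expected number missed is
$$g\int_{u_0}^1\mathbb P[\sigma_1>u]\,du\le Cg\int_{u_0}^1e^{-cnu}\,du\le Ce^{-cnu_0}.$$
Evaluating the policy with the bonus $\beta$ proves the lemma. ∎

### A.5 Proof of Theorem 2

Apply Lemma 3 with $L=0$ and $S=H$ from Lemma 1. Since $s\le x$, the last sum in (2) has mean at most $M\Lambda\phi(H)\le\mathbb EX_{\max}$. By (3) and Lemma 1, $\mathbb E\hat V_k\le3r_k^\star$. This gives the first bound.

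The second follows from $r_k^\star\le r^\star$ and $9\sum_{k\ge1}k^{-3/2}<24$. The third follows from $r_k^\star\le kh$ and $\sum_{k<n}k^{-1/2}\le2\sqrt n$. ∎

### A.6 Proof of Theorem 3

**The pivot.** Extend the ranks of the first realisation to a unit-rate Poisson process on $(0,\infty)$, and let $g$ be its $\lceil n/16\rceil$-th point. Except with probability $Ce^{-cn}$, we have $n/32\le g\le n/8$. Condition on such a $g$.

If $g>\Lambda$, the algorithm accepts every job while workers last. With $N\sim\mathrm{Poi}(\Lambda)$, its loss is at most $\mathbb E(N-n)_+/\Lambda\le\mathbb P[N\ge n]\le Ce^{-cn}$.

Otherwise $g$ is the pivot's rank. Every $z'\ge0$ satisfies $g\mu\le gz'+\Lambda\phi(z')$, so Lemma 1 gives
$$\Lambda\phi(z)\le g\mu\le2r^\star,\qquad\mu\le64r^\star/n.\tag{8}$$

**From surrogate to true reward.** Condition also on $\beta$ and the markers, and let $\{u<u_0\}$ be the late period. Define:

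- $R$, the learner's expected true reward;
- $W$, its expected reward under the valuation defining $J_0$, so that $W\le J_0$;
- $\ell$, the expected number of early top jobs that it does not accept.

Its surrogate reward is $W+\beta(g(1-u_0)-\ell)=J_\beta-\Delta$. By Lemma 4,
$$(J_0-W)+\beta\ell\le\Delta+C\big(\beta+z+u_0\Lambda\phi(z)\big)e^{-c\sqrt{nu_0}}.\tag{9}$$

Its decision on an early top job ignores that job's true value, so $R=W+(\mu-z)(g(1-u_0)-\ell)$. On the other hand, $r^\star\le J_0+(\mu-z)g(1-u_0)$. Hence
$$r^\star-R\le(J_0-W)+(\mu-z)\ell.\tag{10}$$

**Part i.** Here $u_0=0$, and the surrogate values lie in $[0,2\beta]$. Theorem 2 gives $\Delta\le60\beta\sqrt n/M$.

The right side of (10) is at most $\mu/\beta$ times the left side of (9). For $z>0$ this holds because $\beta=z\le\mu$. For $z=0$ it holds because $J_0=W=0$. Thus $r^\star-R\le C\mu(\sqrt n/M+1)$, and (8) finishes the proof.

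**Part ii.** Take $C_0$ so large that $L\ge8$ and that each term $e^{-c\sqrt L}$, $e^{-cL}$ or $e^{-cn}$ in this proof is at most $1/(nM)$. Then $m\ge M/4$. The $H$ of Lemma 1 satisfies $H\le\kappa r^\star$ and $\Lambda\phi(H)\le\kappa r^\star/M\le r^\star/4$.

*The bonus.* We have $\mathbb E\beta=z+\Lambda\phi(z)/n\le\mu$. We claim that $\beta\ge r^\star/(8n)$ except with probability $e^{-cL}$. This is clear if $nz\ge r^\star/2$.

Otherwise $\Lambda\phi(z)\ge r^\star/2$ by Lemma 1. The sum of $\min\{(x-z)_+,H\}$ over the first group then has mean at least $m\Lambda(\phi(z)-\phi(H))\ge mr^\star/4$. By Chernoff's bound, it falls below $mr^\star/8$ with probability at most $e^{-m/(32\kappa)}\le e^{-cL}$. This proves the claim. By (8), we may therefore assume $\mu\le512\beta$.

*The late period.* The variable $u_0$ is distributed as $\min\{1,\Gamma_L/g\}$ and is independent of $\beta$. So $\mathbb Eu_0\le L/g$, and $L\le nu_0\le64L$ except with probability $Ce^{-cL}$. Since $u_0\Lambda\phi(z)\le nu_0\mu$, the last term of (9) has mean at most $C\mu/(nM)$.

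*The batches.* Recall that $\Lambda\ge n/32$. Except with probability $Ce^{-cL}$, there are at most $128m\Lambda L/n$ late training jobs, and the third group holds at least $m\Lambda/2$ values. In that case the batches do not run out. We may thus analyse the algorithm with an unlimited i.i.d. supply, at an additional loss of $Ce^{-cL}$.

*The error $\Delta$.* Early surrogate values are at most $z+\beta\le2\beta$. Applying (3) at level $z+\beta$, given $\beta$,
$$\mathbb E\hat V_k\le2k\beta+2L\mu .$$
We apply (2) with
$$S=z+\beta+\theta,\qquad\theta=2\phi(z)+(1+\log(nM))H/b .$$
Since $z\le\mu$, $\phi(z)\le\mu$ and $b\ge n/(512L)$, we have $S\le\beta+3\mu+CL\log(nM)\,\kappa r^\star/n$.

Early jobs have $s\le S$. For a late job, put $w_i=\min\{(x_i'-z)_+,H\}$, with average $\bar w$. Then $s\le z+\bar w+b^{-1}\sum_i(x_i'-H)_+$, and so
$$\mathbb E(s-S)_+\le\phi(H)+\mathbb E[\bar w\,\mathbf 1\{\bar w>\theta\}]\le\phi(H)+\phi(z)\,\mathbb P\Big[\sum_{i\ge2}w_i>b\theta-H\Big].$$
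Because $\mathbb Ee^{w_i/H}\le e^{2\phi(z)/H}$, the last probability is at most $1/(nM)$. The last term of (2) therefore contributes at most
$$\frac Lg\Lambda\phi(H)+\frac{\Lambda\phi(z)}{nM}\le\frac{CL\kappa r^\star}{nM}.$$

Substituting into (2), averaging over $\beta$ and using (8),
$$\mathbb E\Delta\le Cr^\star\Big(\frac1{M\sqrt n}+\frac{\kappa L^2\log(nM)}{Mn}\Big).$$
When $\mu\le512\beta$, the right side of (10) is at most 512 times the left side of (9). Adding the probabilities of the exceptional events completes the proof. ∎

### A.7 Proof of Lemma 5

Take $T=1$ and $\eta=\sqrt{n/M}$. In instance $i\in\{0,1\}$, *high* jobs of value 1 arrive at rate $n+i\eta$. *Low* jobs, uniform on $[0,1]$, arrive at rate $\sqrt n$. Both instances have $r^\star\le n$ and $\kappa_M\le2$.

We may assume that the learner accepts every high job while workers last. To see this, simulate the given learner, and accept both its choices and all high jobs until the workers run out. Each of its choices that is lost has been replaced by a job of value 1.

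**The optimal curves differ.** Put $\epsilon=\eta/(2n)$. Then $G_1\ge(1+\epsilon)G_0$, so the comparison principle gives
$$y_k^1(u)-y_k^0(u)\ge\delta_k(u):=y_k^0((1+\epsilon)u)-y_k^0(u).$$
We keep this definition for $n/3\le k\le n/2$ and $u$ between $u_\pm=(k\pm5\sqrt n)/n$, and set $\delta_k(u)=0$ elsewhere. By comparison again,
$$\mathbb P[\mathrm{Poi}(nu)\ge k]\le y_k^0(u)\le\mathbb P[\mathrm{Poi}((n+\sqrt n)u)\ge k].$$
For large $n$, Chebyshev's inequality gives $y_k^0(u_+)\ge24/25$ and $y_k^0((1+\epsilon)u_-)\le1/16$. Hence
$$\int_{u_-}^{u_+}\delta_k(u)\frac{du}u\ge\log(1+\epsilon)\,\big[y_k^0(u_+)-y_k^0((1+\epsilon)u_-)\big]\ge c\epsilon .$$
As $u_-\ge1/4$, we obtain $\int\delta_k\,du\ge c\epsilon$.

**The learner visits these states.** Let $\mathbb P_i$ be the joint law of the training data, the test jobs and the learner's randomness in instance $i$. Let $a(t)\le\sqrt n$ be the rate at which the learner would accept low jobs at time $t$. Define $\mathbb Q$ like $\mathbb P_0$, except that high test jobs have predictable intensity $n-a(t)$.

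Under $\mathbb Q$, acceptances occur at rate $n$ until the workers run out. By Stirling's formula, $\mathbb Q[K(u)=k]\ge c/\sqrt n$ wherever $\delta_k(u)>0$. Thus $Z:=\int_0^1\delta_{K(u)}(u)\,du$ satisfies
$$\mathbb E_{\mathbb Q}Z\ge c\epsilon\sqrt n\ge c/\sqrt M .$$

Consider the likelihood ratio of a predictable intensity $\nu$ against a constant intensity $\nu_0$. Its square equals $\exp(\int(\nu-\nu_0)^2/\nu_0)$ times the likelihood ratio of $\nu^2/\nu_0$. Consequently,
$$\mathbb E_i\big[(d\mathbb Q/d\mathbb P_i)^2\big]\le\exp\big(M\eta^2/n+(\sqrt n+\eta)^2/n\big)\le e^5 .$$
By Cauchy–Schwarz,
$$\int Z^2\,d(\mathbb P_0\wedge\mathbb P_1)\ge(\mathbb E_{\mathbb Q}Z)^2/(2e^5)\ge c/M .$$

**The cost.** Any decision on a value $x\in(y_K^0,y_K^1)$ is wrong in one of the two instances. It costs at least $\min\{x-y_K^0,\,y_K^1-x\}$ there, and this quantity integrates over $x$ to at least $\delta_K^2/4$. By (1), the two expected shortfalls sum to at least
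$$\frac{\sqrt n}4\int\Big(\int_0^1\delta_K^2\,du\Big)d(\mathbb P_0\wedge\mathbb P_1)\ge\frac{\sqrt n}4\int Z^2\,d(\mathbb P_0\wedge\mathbb P_1)\ge\frac{c\sqrt n}M .$$
Dividing by $r^\star\le n$ proves the lemma. ∎

### A.8 Proof of Lemma 6

Take $T=1$. In instance 0, jobs of value 1 arrive at rate $10n$, and the optimal reward is at least $n-0.01$. Instance 1 also has *rare* jobs of value $40n/\nu$, arriving at rate $\nu=1/(100nM)$. Let $q$ be the probability in instance 0 that the learner has a free worker at time $1-1/(10n)$.

*Case i: $q\ge1/2$.* With probability $1/e$, no further job arrives. The learner's expected reward in instance 0 is then at most $n-1/(2e)$, so its shortfall exceeds $1/6$.

*Case ii: $q<1/2$.* In instance 1, a worker is free at that time with probability at most $q+(M+1)\nu\le0.6$. So the learner earns at most $n+40n(1-0.4/(10n))=41n-1.6$. Reserving one worker for rare jobs earns at least
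$$n-1.01+(40n/\nu)(1-e^{-\nu})\ge41n-1.21 .$$
The shortfall again exceeds $1/6$.

To control the tail ratio, put $B=160M/\kappa-1\ge79$. In both instances, add $B$ to every value, and add *filler* jobs of value $B$ at a large rate. As that rate grows, each optimal reward tends to $nB$ plus its original value.

A learner for the new pair yields one for the old pair, which simulates the fillers and discards a worker whenever a filler is accepted. Its reward is smaller by at most $nB$. So, for a large enough filler rate, every learner has shortfall at least $1/7$ on one of the new instances.

These instances satisfy $n(B+1)/2\le r^\star\le2n(B+1)$ and $\mathbb EX_{\max}\le B+1+40nM$. Hence $\kappa_M\le2+\kappa/2\le\kappa$, and the loss is at least
$$\frac1{14n(B+1)}=\frac{\kappa}{2240\,Mn}.\qquad∎$$

### A.9 Proof of Theorem 4

Lemmas 5 and 6 give the lower bound. When $n$ is too small for Lemma 5, we have $\kappa/(Mn)\ge c/(M\sqrt n)$, so Lemma 6 suffices alone.

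For the upper bound, Theorem 2 gives the entry $n$ in the minimum, and Theorem 3*i* gives the entry $M/\kappa$. If $n\ge512L$ and $M\ge\kappa L$, Theorem 3*ii* gives the entry $\log^5(nM)$. Otherwise $\min\{n,M/\kappa\}\le512L\le C\log^5(nM)$ already.

By Lemma 1, every instance has $\kappa_M\le2M$, which gives the last assertion. ∎

### A.10 Proof of Theorem 5

Take $T=1$ and fix $\delta\in(0,1)$. Choose $\Lambda$ with $\mathbb P[\mathrm{Poi}(\Lambda\delta)<n]\le\delta$, and put $w=\delta e^{-\Lambda}/n$. Consider constant intensity $\Lambda$ and values uniform on $[1,1+w]$.

Let $q_M$ be the probability that at least $n$ jobs have arrived by time $\delta$ and that the learner still has a free worker then. With probability at least $e^{-\Lambda}$, no further job arrives. Writing $N$ for the number of test jobs,
$$\mathbb ER^{(M)}\le\mathbb E\min\{N,n\}-q_Me^{-\Lambda}+nw\le r^\star-(q_M-\delta)e^{-\Lambda}.$$
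By hypothesis and bounded convergence, $\mathbb ER^{(M)}\to r^\star$. Hence $\limsup_Mq_M\le\delta$. For large $M$, a worker is therefore free at time $\delta$ with probability at most $3\delta$.

Now put $\nu=\delta/(M+1)$ and $a=n/\delta$. Add jobs at rate $\nu$, with values uniform on $[a/\nu,2a/\nu]$. With probability at least $1-\delta$, none appears in the training or test data. So in the new instance, a worker is free at time $\delta$ with probability at most $4\delta$.

The expected time spent with a free worker is thus at most $5\delta$, which gives
$$\mathbb ER^{(M)}\le2n+10\delta a=12\delta a .$$
Meanwhile $r^\star\ge(a/\nu)(1-e^{-\nu})\ge a/2$. The ratio is at most $24\delta$ for all large $M$, and $\delta$ was arbitrary. ∎
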